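# A Complete Family of Benders Cuts for Demand-Driven Metro Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In demand-driven metro scheduling, trains are timed one by one and may short-turn, with the aim of minimizing passenger waiting. For lines with a root station, Schettini, Jabali and Malucelli give closed-form Pareto-optimal Benders cuts. They separate these cuts at integer points in $O(\beta|S|^3|T|)$ time, for $|S|$ stations, $|T|$ time-steps and idling limit $\beta$. We study the relaxation that keeps the constraints at the root in one direction and drops the other scheduling constraints. Over this relaxation, we show that a larger closed-form family describes the convex hull of the waiting times of an origin-destination pair, jointly for all arrival times. The underlying rounding theorem holds for routes with any number of legs. We separate the whole family exactly, at fractional as well as integer points, in $O(\beta|S||T|+|S|^2|T|)$ operations. The cuts no longer give the convex hull when two pairs are considered together. Still over the same relaxation, the hull for all pairs with a common origin can be separated in polynomial time, whereas optimizing over the hull for all pairs is NP-hard.

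**Keywords:** Metro scheduling, Short-turning, Benders decomposition, Convex hull, Separation

## 1. Introduction

The demand on a metro line varies over time and along the line. Demand-driven timetabling responds by treating departure times as decisions and minimizing passenger waiting directly, e.g., Barrena et al. (2014). Schettini et al. (2022b) combine this approach with short-turning, in which a train reverses before the terminal. Since passengers are easily routed once the trains are fixed, passenger-oriented models are often solved by Benders decomposition, e.g., Hu et al. (2022) and Yao et al. (2025).

Schettini et al. (2022a) introduce the direct timetabling problem with a root station (DTPR). Their decomposition has one sub-problem for each origin-destination (OD) pair and each arrival time. Their main theoretical results are a closed-form family of cuts, the Pareto-optimality of these cuts in the sense of Magnanti & Wong (1981), and an $O(\beta|S|^3|T|)$ separation procedure for integer points. Three questions remain. Which cuts are missing from the family? Can fractional points be separated as quickly? Can stronger cuts be obtained by treating several sub-problems together?

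The closest polyhedral results come from lot-sizing, where stock plays the role of waiting once time is reversed. Pochet & Wolsey (1994) describe the single-level Wagner–Whitin polyhedron. This corresponds to passengers who take one train, with all arrival times considered jointly. Van Vyve et al. (2014) study two-level relaxations that contain only initial stock and setup variables. These correspond to passengers who take two trains and share one arrival time. Related two-echelon inequalities appear in Zhang et al. (2012). For a single arrival time, our cuts are counterparts of these two-level inequalities, and we do not claim their form as new. Our main result is that they remain sufficient when all arrival times are considered together.

All our convex hull results refer to a relaxation of the set of timetables. For the DTPR this is the *root relaxation*, which keeps the constraints at the root in one direction. It omits the fleet size, the idling conflicts and the opposite direction. With $g$ denoting the waiting limit, we make four contributions:

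1. We describe the joint convex hull of all waiting times of an OD pair by closed-form Benders cuts (Theorem 2). This rests on a rounding theorem for any number of legs (Theorem 1).
2. For passengers who cross the root, and whose two stations can each be cut off by short-turning, we show that all $2^{g+1}-2$ cuts of a sub-problem define facets. The family of Schettini et al. (2022a) contains $g(g+3)/2$ of them. At fractional points these lose a factor $\Theta(\log g/\log\log g)$ in the worst case.
3. We separate the complete family at arbitrary points in $O(\beta|S||T|+|S|^2|T|)$ operations (Theorem 3). Given a core point, the same procedure returns cuts that are Pareto-optimal over the actual feasible timetables.
4. We show that with two OD pairs, Benders cuts can fall short of the convex hull by a factor $\Omega(\sqrt g)$. We close this gap in polynomial time for pairs with a common origin, and we prove NP-hardness for the set of all pairs.

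Section 2 recalls the problem and defines the relaxation. Section 3 develops the cuts and their separation. Section 4 treats several OD pairs, and Section 5 concludes. All proofs are in Appendix A.

## 2. The Direct Timetabling Problem with a Root Station

We use the model of Schettini et al. (2022a). The line has an ordered set of stations $S$ and a root $r\in S$. Time is measured in their *equivalent time*: the clock of each station is offset so that a running train sees the same time-step at all stations.

Passengers arrive at steps $T=\{1,\dots,h\}$, and $1\le g\le h$. To fix the boundary conditions, trains are scheduled on steps $1,\dots,H$, where $H=h+g$. For a vector $w$ indexed by time, we write $w[a,b)=\sum_{a\le p<b}w_p$.

### 2.1. Train Paths

A *path* leaves the root, turns at some station, idles there for at most $\beta$ steps, and returns. It *reaches* all stations from the root to its turning station. Each path has a binary variable, and $x(A)$ is the sum of these variables over a set $A$ of paths.

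Fix a direction $\gamma$. Let $I_p$ be the set of paths that enter the root in direction $\gamma$ at step $p$. Let $O_p$ be the set of paths that leave it in direction $\gamma$ at step $p$. These sets are pairwise disjoint, and each has at most $(\beta+1)|S|$ elements. Constraints (7) and (8) of Schettini et al. (2022a) read

$$x(I_p)=x(O_p)\le 1\qquad p=1,\dots,H. \tag{1}$$

### 2.2. Legs and Journeys

Consider an OD pair $(i,j)$ with direction $\gamma$. It belongs to $D_c$ if $r$ lies strictly between $i$ and $j$. Otherwise, it belongs to $D_f$ if its passengers move away from the root, and to $D_b$ if they move towards it.

Let $u_p$ be the sum of $x$ over the paths of $I_p$ that reach $i$, and let $v_p$ be the sum over the paths of $O_p$ that reach $j$. For $(i,j)\in D_f$ we instead put $u_p=x(I_p)$, and for $(i,j)\in D_b$ we instead put $v_p=x(O_p)$. By (1), these substitute legs never delay a passenger, so the three cases can be treated together.

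More generally, consider a route with $L$ *legs*, where $w^k_p=1$ means that leg $k$ is operated at step $p$. The DTPR has $L=2$ and $w=(u,v)$.

A *journey* is a sequence $J=(p_1,\dots,p_L)$ with $1\le p_1\le\dots\le p_L\le H$. It is *available* if $w^k_{p_k}=1$ for all $k$. It lies in the *window* $[t,s]$ if $t\le p_1$ and $p_L\le s$. For $t\in T$, define

$$W_t=\bigl|\{s\in[t,t+g-1]:\ [t,s]\text{ contains no available journey}\}\bigr|. \tag{2}$$

Lemmas 1–3 of Schettini et al. (2022a) show that passengers do best by taking the first suitable train on each leg, and need only change trains at the root. Thus $W_t$ is the waiting time of a passenger who arrives at step $t$, truncated at $g$. Feasible timetables respect the waiting limit, so the truncation does not affect them.

### 2.3. The Root Relaxation

Let $X_\gamma$ be the set of binary vectors on $\bigcup_p(I_p\cup O_p)$ that satisfy (1). Let $Q_\gamma$ be the set of nonnegative vectors that do so. For an OD pair, define

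$$P_{ij}=\operatorname{conv}\{(x,\eta):\ x\in X_\gamma,\ \eta_t\ge W_t(x)\ \ \forall t\in T\}.$$

Let $P'_{ij}$ be defined in the same way, with the added requirement that every window $[t,t+g]$, $t\in T$, contains an available journey. This requirement is the waiting limit. Our variable $\eta_t$ is measured per passenger, so the demands appear only in the objective.

## 3. A Complete Family of Benders Cuts

Subsection 3.1 proves the rounding theorem, and Subsection 3.2 derives the convex hull. Subsection 3.3 compares the cuts with the earlier family, and Subsection 3.4 presents their separation.

### 3.1. Coupling the Sub-Problems

A *separator* of $[t,s]$ is a sequence $t=q_0\le q_1\le\dots\le q_L=s+1$. Its *capacity* is $\sum_k w^k[q_{k-1},q_k)$.

Every journey in $[t,s]$ satisfies $q_{k-1}\le p_k<q_k$ for some $k$, namely the least $k$ with $p_k<q_k$. Hence, if the window contains an available journey, all its separators have capacity at least one.

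For $w\in[0,1]^{L\times H}$, let $F(t,s)$ be the least capacity of a separator of $[t,s]$, and put

$$\varphi_t(w)=\sum_{s=t}^{t+g-1}\max\{0,\,1-F(t,s)\}. \tag{3}$$

The function $\varphi_t$ is convex, since each $F(t,s)$ is a minimum of linear functions of $w$.

We first show that one flow is maximum in all windows at once. The construction uses priority queues in tandem, a device familiar from Ferrari & Martin (2007).

**Lemma 1.** *For every $w\in[0,1]^{L\times H}$ there are weights $m_J\ge0$ on the journeys such that*

*(a) $\sum_{J:\,p_k=p}m_J\le w^k_p$ for all $k$ and $p$;*

*(b) the journeys in any window $[t,s]$ have total weight $F(t,s)$.*

In particular, $F$ does not decrease when a window is enlarged.

We next select journeys at random so that every window is served as often as its weight permits. The statement is in the spirit of the integrality results for balanced matrices (Fulkerson et al., 1974), but our proof is direct. Throughout, the sample space is $[0,1)$ with the uniform distribution, and events are finite unions of intervals.

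**Lemma 2.** *For any weights $m_J\in[0,1]$ there are events $\Omega_J$ of probability $m_J$ such that, for every window,*

$$\Pr\Bigl(\bigcup_{J\text{ in }[t,s]}\Omega_J\Bigr)=\min\Bigl\{1,\sum_{J\text{ in }[t,s]}m_J\Bigr\}.$$

**Theorem 1.** *Let $L\ge1$ and $\bar w\in[0,1]^{L\times H}$. There is a random binary vector $w$ with mean $\bar w$ such that each window $[t,s]$ contains an available journey with probability $\min\{1,F(t,s)\}$, where $F$ is evaluated at $\bar w$. Consequently,*

$$\operatorname{conv}\{(w,\eta): w\in\{0,1\}^{L\times H},\ \eta_t\ge W_t(w)\ \forall t\}=\{(w,\eta): w\in[0,1]^{L\times H},\ \eta_t\ge\varphi_t(w)\ \forall t\}.$$

### 3.2. The Benders Cuts

We return to $L=2$. For $1\le\sigma\le g$ and $B\subseteq\{0,\dots,\sigma-1\}$, let $b(\delta)$ be the least element of $B\cup\{\sigma\}$ that is at least $\delta$. For $t\in T$, consider the cut

$$\eta_t\ \ge\ \sigma-\sum_{\delta=0}^{\sigma-1}\Bigl[(\sigma-b(\delta))\,u_{t+\delta}+(b(\delta)-\delta)\,v_{t+\delta}\Bigr]. \tag{4}$$

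The choice $B=\emptyset$ gives cut (45) of Schettini et al. (2022a), and $B=\{0,\dots,\mu-1\}$ gives their cut (47). We call these the *prefix cuts*.

Every inequality (4) is a Benders optimality cut. For unit demand, the dual sub-problem is

$$\max\Bigl\{\xi-\sum_{\delta=0}^{g}(\theta_\delta u_{t+\delta}+\pi_\delta v_{t+\delta}):\ \ \xi-\theta_\delta-\pi_{\delta'}\le\delta'\ \ \forall\delta\le\delta',\quad \xi,\theta,\pi\ge0\Bigr\}.$$

Take $\xi=\sigma$, and take $\theta_\delta=\sigma-b(\delta)$ and $\pi_\delta=b(\delta)-\delta$ for $\delta<\sigma$, with all other entries zero. For $\delta'<\sigma$, the left side of the constraint is $\delta'+b(\delta)-b(\delta')\le\delta'$. For $\delta'\ge\sigma$, it is at most $\sigma\le\delta'$.

The best cut at a given point also has a closed form. Put $U_q=u[1,q)$, $V_q=v[1,q)$ and $Y_q=U_q-V_q$. The separator $(t,q,s+1)$ has capacity $V_{s+1}-U_t+Y_q$, so

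$$F(t,s)=V_{s+1}-U_t+\min_{t\le q\le s+1}Y_q. \tag{5}$$

**Lemma 3.** *For $u,v\in[0,1]^H$, the largest right side of (4) equals $\varphi_t(u,v)$. It is attained by*

$$\sigma_t=\bigl|\{s\in[t,t+g-1]:F(t,s)\le1\}\bigr|,\qquad B_t=\Bigl\{\delta<\sigma_t:\ Y_{t+\delta+1}<\min_{t\le q\le t+\delta}Y_q\Bigr\}.$$

**Theorem 2.** *For every OD pair, $P_{ij}$ is the set of points $(x,\eta)$ with $x\in Q_\gamma$ that satisfy all cuts (4). The polyhedron $P'_{ij}$ is obtained by adding*

$$u[t,q)+v[q,t+g+1)\ge1\qquad t\in T,\quad t\le q\le t+g+1. \tag{6}$$

Every Benders cut of the pair is valid for $P'_{ij}$ by weak duality. On $Q_\gamma$ it therefore follows from (4) and (6). The same holds for every other inequality valid for $P'_{ij}$, including those that link different arrival times or exploit integrality.

As Benders cuts, the inequalities (4) cannot exceed the linear programming bound of the path-based formulation. Theorem 2 shows that an inequality which does so must involve several OD pairs, or constraints outside the root relaxation.

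### 3.3. Comparison with the Prefix Cuts

For passengers who cross the root, no member of the family can be omitted in general.

**Proposition 1.** *Let $(i,j)\in D_c$. Suppose that each $I_p$ contains a path that reaches $i$ and a path that does not, and likewise for each $O_p$ and $j$. Then, for every $t\in T$, the $2^{g+1}-2$ cuts (4) define distinct facets of $P_{ij}$.*

Exactly $g(g+3)/2$ of these are prefix cuts. For the value $g=10$ used by Schettini et al. (2022a), this is 65 out of 2046.

Under the hypothesis of Proposition 1, every $(u,v)$ in the unit cube arises from a point of $Q_\gamma$. Let $\psi_t(u,v)$ be the largest right side of a prefix cut. The next result measures how much the prefix cuts lose.

**Proposition 2.** *Let $K\ge2$ be an integer. For all $u,v\in[0,1]^H$,*

$$\varphi_t\le(K+1+\log_K g)\,\psi_t.$$

*If $g\ge2K^K$, there is a point with $\varphi_t=K^2$ and $\psi_t\le2K+2$. Hence the worst ratio $\varphi_t/\psi_t$ over the unit cube is $\Theta(\log g/\log\log g)$.*

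### 3.4. Separation of the Benders Cuts

Lemma 3 solves one sub-problem in $O(g)$ time. The factor $g$ can be removed by sharing work between consecutive arrival times.

For $1\le q\le H+1$, let $\operatorname{next}(q)$ be the first $q'>q$ with $Y_{q'}<Y_q$, or $H+2$ if there is none. Algorithm 1 is applied to each OD pair.

**Algorithm 1: Separation of a point $(\bar x,\bar\eta)$ for one OD pair.**

1. Compute $U$, $V$, $Y$, the prefix sums of $V$, and the array $\operatorname{next}$.
2. Set $Z_{H+2}=0$. For $q=H+1,\dots,1$, set $Z_q=(\operatorname{next}(q)-q)\,Y_q+Z_{\operatorname{next}(q)}$.
3. Set $e=1$. For $t=1,\dots,h$:
   - Set $e=\max\{e,t+1\}$. While $e<t+g$ and $F(t,e)\le1$, increase $e$ by one.
   - Set $\sigma_t=e-t$, and let $q^*$ minimize $Y$ on $[t,e]$.
   - Compute
   $$\varphi_t=\sigma_t(1+U_t)-\sum_{q=t+1}^{e}V_q+Y_t-\bigl(Z_t-Z_{q^*}+(e-q^*+1)Y_{q^*}\bigr). \tag{7}$$
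   - If $\bar\eta_t<\varphi_t$, report $(t,\sigma_t)$.

The set $B_t$ consists of the numbers $q-t-1$ for $q=\operatorname{next}(t),\operatorname{next}(\operatorname{next}(t)),\dots$ with $q\le t+\sigma_t$. The coefficients of a reported cut on $u$ and $v$ can thus be listed in $O(\sigma_t)$ further time.

**Theorem 3.** *Let $\bar x\ge0$ satisfy (1) in both directions. For all sub-problems together, the values $\varphi_t$ and a most violated inequality of each of the types (4) and (6) can be identified in*

$$O(\beta|S||T|+|S|^2|T|)$$

*arithmetic operations and comparisons, excluding the time to write out the cuts.*

When turning is allowed at all stations, this is linear in the number of master variables. It improves the earlier bound by a factor of order $\min\{\beta|S|,|S|^2\}$, and it applies to fractional points.

To choose among several tight cuts, we use the core-point criterion of Magnanti & Wong (1981) in perturbed form, as in Sherali & Lunday (2013). A cut $\eta_t\ge c'(x)$ *dominates* $\eta_t\ge c(x)$ on a set $Q$ if $c'\ge c$ on $Q$, with strict inequality at some point.

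**Proposition 3.** *Let $Q$ be a polytope of nonnegative path vectors that satisfy (1) and (6) for all OD pairs. Let $\bar x\in Q$, and let a point $x^0$ in the relative interior of $Q$ be given. Within the bound of Theorem 3, one can identify for each sub-problem a cut (4) that attains $\varphi_t$ at $\bar x$ and is dominated on $Q$ by no cut valid for $P'_{ij}$.*

When $Q$ is the convex hull of the feasible timetables, these cuts are Pareto-optimal for the DTPR with all its constraints.

## 4. Several OD Pairs

For a set $\mathcal D$ of OD pairs with direction $\gamma$, define $P_{\mathcal D}$ in the same way as $P_{ij}$, with one variable $\eta$ for each pair and each arrival time. The description in Theorem 2 already fails for two pairs.

**Proposition 4.** *Let $g=M^2$ for an integer $M\ge2$. Let $j$ and $j'$ be turning stations beyond the root, with $j'$ the farther one, and let $\mathcal D=\{(r,j),(r,j')\}$. There are demands and a point $\bar x\in Q_\gamma$, satisfying (6) for both pairs, with the following property. The best Benders bound on the total waiting time at $\bar x$ is less than $3M/2$, while every point $(\bar x,\eta)\in P_{\mathcal D}$ has total waiting time at least $M^2/4$.*

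The missing inequalities can be generated for a large set of pairs, which includes those of Proposition 4. The proof nests intervals by turning station. This idea goes back to the dynamic programs of Zangwill (1969) for serial production and of Bienkowski et al. (2013) for aggregation on a chain.

**Proposition 5.** *Let station $i$ precede the root in direction $\gamma$. Let $\mathcal D$ consist of all pairs with direction $\gamma$ that have origin $i$ or belong to $D_f$. Linear optimization and separation over $P_{\mathcal D}$ take polynomial time.*

Unless P = NP, this does not extend to all origins.

**Proposition 6.** *If $\mathcal D$ contains all pairs with direction $\gamma$, linear optimization over $P_{\mathcal D}$ is strongly NP-hard.*

## 5. Concluding Remarks

We have completed the closed-form cuts of Schettini et al. (2022a) to a family that gives the convex hull of each OD pair over the root relaxation. The family is exponentially large, yet it is separated at any point in constant amortized time per sub-problem once $u$ and $v$ are known. For several pairs, stronger cuts exist, and they can be found in polynomial time when the pairs share an origin.

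The results are theoretical, and their effect on a branch-and-cut code has not been tested. The dynamic program behind Proposition 5 has a high degree, so a faster version would be useful. Proposition 6 concerns the relaxation and does not settle the complexity of the DTPR itself.

## References

Barrena, E., Canca, D., Coelho, L. C., & Laporte, G. (2014). Exact formulations and algorithm for the train timetabling problem with dynamic demand. *Computers & Operations Research*, 44, 66–74.

Bekos, M. A., Gronemann, M., & Raftopoulou, C. N. (2016). Two-page book embeddings of 4-planar graphs. *Algorithmica*, 75, 158–185.

Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Sgall, J., & Stachowiak, G. (2013). Online control message aggregation in chain networks. In *WADS 2013* (pp. 133–145).

Ferrari, P. A., & Martin, J. B. (2007). Stationary distributions of multi-type totally asymmetric exclusion processes. *Annals of Probability*, 35, 807–832.

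Fulkerson, D. R., Hoffman, A. J., & Oppenheim, R. (1974). On balanced matrices. *Mathematical Programming Study*, 1, 120–132.

Garey, M. R., & Johnson, D. S. (1977). The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32, 826–834.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hu, Y., Li, S., Dessouky, M. M., Yang, L., & Gao, Z. (2022). Computationally efficient train timetable generation of metro networks with uncertain transfer walking time to reduce passenger waiting time: A generalized Benders decomposition-based method. *Transportation Research Part B*, 163, 210–231.

Magnanti, T. L., & Wong, R. T. (1981). Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Operations Research*, 29, 464–484.

Pochet, Y., & Wolsey, L. A. (1994). Polyhedra for lot-sizing with Wagner–Whitin costs. *Mathematical Programming*, 67, 297–323.

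Schettini, T., Jabali, O., & Malucelli, F. (2022a). A Benders decomposition algorithm for demand-driven metro scheduling. *Computers & Operations Research*, 138, 105598.

Schettini, T., Jabali, O., & Malucelli, F. (2022b). Demand-driven timetabling for a metro corridor using a short-turning acceleration strategy. *Transportation Science*, 56, 919–937.

Sherali, H. D., & Lunday, B. J. (2013). On generating maximal nondominated Benders cuts. *Annals of Operations Research*, 210, 57–72.

Van Vyve, M., Wolsey, L. A., & Yaman, H. (2014). Relaxations for two-level multi-item lot-sizing problems. *Mathematical Programming*, 146, 495–523.

Yao, Z., Schöbel, A., Nie, L., & Jäger, S. (2025). Benders decomposition for passenger-oriented train timetabling with hybrid periodicity. arXiv:2511.09892.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science*, 15, 506–527.

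Zhang, M., Küçükyavuz, S., & Yaman, H. (2012). A polyhedral study of multiechelon lot sizing with intermediate demands. *Operations Research*, 60, 918–935.

## Appendix A: Proofs

### Proof of Lemma 1

Let $F_k$ be the function $F$ for the first $k$ legs, with $F_k(t,t-1)=0$. Then $F_1(t,s)=w^1[t,s+1)$. For $k\ge2$, the last interval of a separator either contains $s$ or is empty. Hence

$$F_k(t,s)=\min\{F_k(t,s-1)+w^k_s,\ F_{k-1}(t,s)\}. \tag{8}$$

Suppose first that $w$ is rational, and choose a positive integer $N$ such that $Nw$ is integral. Place an empty queue in front of each of the legs $2,\dots,L$. At each step $s=1,\dots,H$, let the legs act in the order $1,\dots,L$:

- Leg 1 carries $Nw^1_s$ new tokens, each labeled $s$.
- Leg $k\ge2$ carries up to $Nw^k_s$ tokens from its queue. It takes as many as possible, with the largest labels first.

A token carried by leg $k<L$ immediately joins the queue of leg $k+1$.

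The steps at which a token is carried by all $L$ legs form a journey. Let $Nm_J$ be the number of tokens that complete journey $J$. Then (a) holds by construction.

Let $G_k(t,s)$ count the tokens with label at least $t$ that leg $k$ has carried by the end of step $s$. Then $G_k(t,t-1)=0$ and $G_1=NF_1$. When leg $k\ge2$ acts at step $s$, its queue holds $G_{k-1}(t,s)-G_k(t,s-1)$ such tokens, and they have priority over all others. Therefore

$$G_k(t,s)=\min\{G_k(t,s-1)+Nw^k_s,\ G_{k-1}(t,s)\}.$$

By (8) and induction, $G_k=NF_k$. For $k=L$ this is (b).

For real $w$, take rational points of the cube converging to $w$. Their weights lie in $[0,1]$, so a subsequence converges. Since $F$ is continuous in $w$, the limit satisfies (a) and (b). ∎

### Proof of Lemma 2

Give each $\omega\in[0,1)$ a label $\Lambda(\omega)$, initially zero. Process the journeys in nondecreasing order of $p_L$. For journey $J$, choose as $\Omega_J$ an event of probability $m_J$ with the smallest current labels. That is, no label in $\Omega_J$ exceeds a label outside it. Then replace $\Lambda$ by $\max\{\Lambda,p_1\}$ on $\Omega_J$.

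Let $A_t$ be the total weight of the processed journeys with $p_1\ge t$. We claim that at all times

$$\Pr(\Lambda\ge t)=\min\{1,A_t\}\qquad\forall t\ge1.$$

This holds initially. When $J$ is processed, neither side changes for $t>p_1$. For $t\le p_1$, the event $\{\Lambda\ge t\}$ is enlarged by $\Omega_J$. By its choice, $\Omega_J$ either contains $\{\Lambda<t\}$ or is contained in it. The new probability is thus $\min\{1,A_t+m_J\}$, which proves the claim.

Consider the moment at which exactly the journeys with $p_L\le s$ have been processed. The event $\{\Lambda\ge t\}$ is then the union of the $\Omega_J$ over the journeys in $[t,s]$, and $A_t$ is their total weight. ∎

### Proof of Theorem 1

Apply Lemma 1 to $\bar w$, discard the journeys of weight zero, and apply Lemma 2. By (a), the union of the $\Omega_J$ with $p_k=p$ has probability at most $\bar w^k_p$. Enlarge it to an event of probability exactly $\bar w^k_p$, and let $w^k_p$ be the indicator of that event. Then $w$ has mean $\bar w$, and journey $J$ is available on $\Omega_J$.

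By (b) and Lemma 2, window $[t,s]$ contains an available journey with probability at least $\min\{1,F(t,s)\}$. This probability is also at most the expected capacity of any separator. Equality follows, and (2) and (3) give

$$\mathbb E\,W_t(w)=\varphi_t(\bar w)\qquad\forall t\in T. \tag{9}$$

If $\bar w$ is binary, then $w=\bar w$ almost surely. Hence $\varphi_t=W_t$ on binary vectors. Since $\varphi_t$ is convex, the convex hull is contained in the set on the right side of the theorem.

Conversely, let $\bar\eta\ge\varphi(\bar w)$. By (9), the point $(\bar w,\bar\eta)$ is the mean of the points $(w,\ W(w)+\bar\eta-\varphi(\bar w))$. It therefore belongs to the convex hull. ∎

### Proof of Lemma 3

Given $(\sigma,B)$ and $0\le s<\sigma$, let $\mu_s=1+\max(B\cap[0,s])$, with $\mu_s=0$ if the intersection is empty. We have $\delta<\mu_s$ exactly when $s\ge b(\delta)$. We have $\mu_s\le\delta\le s$ exactly when $\delta\le s<b(\delta)$. Counting these values of $s$ shows that the right side of (4) equals

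$$\sum_{s=0}^{\sigma-1}\Bigl(1-u[t,t+\mu_s)-v[t+\mu_s,t+s+1)\Bigr). \tag{10}$$

By (5), term $s$ is at most $1-F(t,t+s)$. Equality holds exactly when $t+\mu_s$ minimizes $Y$ on $[t,t+s+1]$. In particular, (10) is at most $\varphi_t$.

The function $F(t,\cdot)$ is nondecreasing, and $F(t,t)=\min\{u_t,v_t\}\le1$. Hence $\sigma_t\ge1$, and

$$\varphi_t=\sum_{s=0}^{\sigma_t-1}\bigl(1-F(t,t+s)\bigr). \tag{11}$$

For $B=B_t$, the index $t+\mu_s$ is the first minimizer of $Y$ on $[t,t+s+1]$. So (10) equals (11) for $(\sigma_t,B_t)$. ∎

### Proof of Theorem 2

The cuts (4) are valid by Lemma 3, because $\varphi_t=W_t$ at binary points. Inequalities (6) state that all separators of $[t,t+g]$ have capacity at least one, so they are valid for $P'_{ij}$.

For the converse, let $\bar x\in Q_\gamma$ have leg values $(\bar u,\bar v)$. Take the events $\Omega_J$ from the proof of Theorem 1, with $\Omega_J=\emptyset$ when $m_J=0$. We construct a random $x\in X_\gamma$ one step at a time.

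Fix $p$, and suppose that $\bar u_p\le\bar v_p$. By Lemma 1(b), journey $(p,p)$ has weight $F(p,p)=\bar u_p$. By Lemma 1(a), no other journey of positive weight has $p_1=p$. We can therefore choose events $E^u\subseteq E^v\subseteq E$ as follows:

- $E^u=\Omega_{(p,p)}$, which has probability $\bar u_p$;
- $E^v$ has probability $\bar v_p$ and contains every $\Omega_J$ with $p_2=p$;
- $E$ has probability $\bar x(I_p)=\bar x(O_p)$.

If $\bar u_p>\bar v_p$, exchange the roles of the two legs, which gives $E^v\subseteq E^u\subseteq E$.

Partition $E^u$ among the paths counted in $u_p$, and partition $E\setminus E^u$ among the other paths of $I_p$. Each path receives a part whose probability is its value in $\bar x$. Do the same for $O_p$, using $E^v$ and $E\setminus E^v$. Operate each path on its part.

On $E$, exactly one path of $I_p$ and one path of $O_p$ are operated. Outside $E$, none is. Thus $x\in X_\gamma$, its mean is $\bar x$, and each journey $J$ is available on $\Omega_J$.

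As in the proof of Theorem 1, window $[t,s]$ now contains an available journey with probability $\min\{1,F(t,s)\}$, and (9) holds. If $(\bar x,\bar\eta)$ satisfies (4), then $\bar\eta\ge\varphi(\bar u,\bar v)$ by Lemma 3. The point is then the mean of $(x,\ W(x)+\bar\eta-\varphi(\bar u,\bar v))$, so it lies in $P_{ij}$.

If (6) also holds, then $F(t,t+g)\ge1$ for all $t\in T$. The waiting limit is then met with probability one, so the point lies in $P'_{ij}$. ∎

### Proof of Proposition 1

Fix $(t,\sigma,B)$. We first construct an interior point of the unit cube at which this cut is the unique best cut for $\eta_t$.

Let $y_0=0$. For $1\le\mu\le\sigma$, let $y_\mu=-\mu$ if $\mu-1\in B$, and $y_\mu=1$ otherwise. For $s<\sigma$, the unique minimizer of $y$ on $[0,s+1]$ is $\mu_s$. Put $\varepsilon=1/(2\sigma(\sigma+2))$, and for $0\le\delta<\sigma$ set

$$v_{t+\delta}=(\sigma+2)\varepsilon,\qquad u_{t+\delta}=(\sigma+2+y_{\delta+1}-y_\delta)\varepsilon.$$

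Set all other entries of $u$ and $v$ to $1-\varepsilon/2$. Since $|y_{\delta+1}-y_\delta|\le\sigma+1$, all entries lie in $[\varepsilon,1)$. Moreover, $Y_{t+\mu}-Y_t=\varepsilon y_\mu$ for $\mu\le\sigma$.

For $s<\sigma$ we have $F(t,t+s)\le v[t,t+\sigma)=1/2$. For $s\ge\sigma$, every separator counts one entry at step $t$ and one at step $t+\sigma$, so $F(t,t+s)\ge1+\varepsilon/2$. By (10), a cut attains $\varphi_t$ only if it has the same $\sigma$ and the same values $\mu_s$. These values determine $B=\{s:\mu_s=s+1\}$.

By hypothesis, the linear map $x\mapsto(u,v)$ takes $Q_\gamma$ onto the cube. It therefore takes the relative interior of $Q_\gamma$ onto the interior of the cube. Choose a preimage $\bar x$ of our point in that relative interior. Set $\bar\eta_t=\varphi_t$, and set $\bar\eta_{t'}=g+1$ for $t'\ne t$.

In the description of Theorem 2, the chosen cut is the only cut tight at $(\bar x,\bar\eta)$. Near this point, $P_{ij}$ is thus a half-space of its affine hull, bounded by that cut. So the cut defines a facet, and no other cut defines the same one. The number of cuts is $\sum_{\sigma=1}^g2^\sigma=2^{g+1}-2$. ∎

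### Proof of Proposition 2

Shift time so that $t=0$. For a prefix cut with parameter $\mu$, formula (10) applies with $\mu_s=\min\{\mu,s+1\}$.

Let $\alpha(s)=\max\{0,1-u[0,s+1)\}$, which is nonincreasing. Take the prefix cut in which $\mu=\sigma$ is the number of $s<g$ with $u[0,s+1)\le1$. It shows that

$$\sum_{s<g}\alpha(s)\le\psi_t. \tag{12}$$

*Upper bound.* Take the optimal cut $(\sigma,B)$ of Lemma 3. Its terms in (10) are $d(s)=1-F(0,s)\ge0$. Split $\{0,\dots,\sigma-1\}$ into blocks by starting a new block at each $b\in B$. The block preceding all elements of $B$, if there is one, sums to a prefix cut with $\mu=0$. It thus contributes at most $\psi_t$.

Consider a block $[b,s']$ with $b\in B$. The prefix cut with parameters $\sigma'=s'+1$ and $\mu=b+1$ has the terms $d(s)$ on this block. Its earlier terms are at least $d(b)\ge0$. So this block also contributes at most $\psi_t$.

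Call the block *short* if $s'<K(b+1)$, and *long* otherwise. On a short block, $d(s)\le\alpha(b)\le\alpha(\lfloor s/K\rfloor)$. By (12), the short blocks together contribute at most $K\psi_t$.

By induction, the $n$-th long block has $s'\ge K^n$. Since $s'<g$, there are at most $\log_Kg$ long blocks. Adding the three contributions gives the upper bound.

*Lower bound.* Let $\tau_0=0$ and $\tau_{k+1}=\tau_k+K^{k+1}$, so that $\tau_K\le2K^K\le g$. The only nonzero entries of our point are

$$v_{\tau_k}=1\ \ (0\le k\le K),\qquad u_{\tau_k+1}=K^{-k}-K^{-k-1}\ \ (0\le k<K),\qquad u_{\tau_K}=1.$$

Let $\tau_k\le s<\tau_{k+1}$ with $k<K$. A separator of $[0,s]$ counts either $v_{\tau_k}=1$ or all of $u[0,\tau_k+1)=1-K^{-k}$. The latter value is attained by the separator $(0,\tau_k+1,s+1)$. Hence $1-F(0,s)=K^{-k}$. For $s\ge\tau_K$ we have $F(0,s)\ge1$. Therefore $\varphi_t=\sum_{k<K}K^{k+1}K^{-k}=K^2$.

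Now take any prefix cut. Its terms with $s<\mu$ sum to at most

$$\sum_s\alpha(s)\le\sum_{k<K}\bigl(K^{-k}+K^{k+1}K^{-k-1}\bigr)\le K+2.$$

A term with $s\ge\mu$ is positive only if $\mu\le\tau_K$ and $[\mu,s]$ contains no $\tau_k$. All such $s$ lie in one interval $(\tau_k,\tau_{k+1})$, so these terms sum to at most $K^{k+1}K^{-k}=K$. Thus $\psi_t\le2K+2$.

For the asymptotic statement, take $K=\lceil\sqrt{\log g}\,\rceil$ in the upper bound. In the lower bound, take the largest $K$ with $2K^K\le g$. ∎

### Proof of Theorem 3

At each step and in each direction, sum the path variables by turning station, and accumulate these sums from the terminal towards the root. This gives $u$ and $v$ for all pairs in $O((\beta+1)|S|H)$ operations. Since $H\le2|T|$, it remains to show that Algorithm 1 is correct and takes $O(H)$ operations.

*The pointer $e$.* The monotonicity of $F$ gives $F(t+1,s)\le F(t,s)$ for $s>t$. Hence $t+\sigma_t$ is nondecreasing in $t$, and the loop stops at $e=t+\sigma_t$.

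*Formula (7).* Backward induction gives $Z_t=\sum_{q=t}^{H+1}\min_{[t,q]}Y$. For $q\ge q^*$ we have $\min_{[t,q]}Y=\min_{[q^*,q]}Y$, and this equals $Y_{q^*}$ when $q\le e$. Therefore

$$\sum_{q=t}^{e}\min_{[t,q]}Y=Z_t-Z_{q^*}+(e-q^*+1)Y_{q^*}.$$

Substituting (5) in (11) and using this identity gives (7). The chain of $\operatorname{next}$ pointers from $t$ lists the successive strict minima of $Y$, so it gives $B_t$. By Lemma 3, the resulting cut is most violated.

*Running time.* The array $\operatorname{next}$ is computed in one pass with a stack. Both ends of $[t,e]$ only move forward. A minimizer of $Y$ on this interval can thus be maintained in a double-ended queue with increasing $Y$-values, which each index enters and leaves at most once. Each test of $F(t,e)$ uses (5), the current minimum and $Y_{e+1}$. Formula (7) takes constant time with the prefix sums of $V$. The total is $O(H)$.

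Finally, the most violated inequality (6) for a given $t$ corresponds to a minimizer of $Y$ on $[t,t+g+1]$. A second queue finds all these minimizers in $O(H)$ operations. ∎

### Proof of Proposition 3

Run the procedure at $x^\varepsilon=\bar x+\varepsilon(x^0-\bar x)$, keeping the cut $(\sigma_t,B_t)$ of every sub-problem. The procedure uses only additions, subtractions, multiplications by integers and comparisons. We can therefore store each number as $a+b\varepsilon$ and compare lexicographically, at constant overhead. The run agrees with the numerical run for all sufficiently small $\varepsilon>0$.

The right side $c$ of the resulting cut satisfies $c(x^\varepsilon)=\varphi_t(x^\varepsilon)$ for all such $\varepsilon$. By continuity, $c(\bar x)=\varphi_t(\bar x)$.

Suppose that $\eta_t\ge c'(x)$ is valid for $P'_{ij}$ and dominates this cut on $Q$. The affine function $c'-c$ is nonnegative on $Q$ and not identically zero there. It is thus positive at the relative interior point $x^\varepsilon$. However, Theorem 2 gives $(x^\varepsilon,\varphi(x^\varepsilon))\in P'_{ij}$. Hence $c'(x^\varepsilon)\le\varphi_t(x^\varepsilon)=c(x^\varepsilon)$, a contradiction. ∎

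### Proof of Proposition 4

Give value $1/2$ to three outgoing paths: one to $j'$ at step 1, one to $j$ at step 2, and one to $j'$ at step $M+1$. Give value 1 to one path to $j'$ at every step $p\ge g+2$. Match each of these with an incoming path of equal value. Then (1) and (6) hold.

The demand consists of $M$ passengers for $j$ at step 1, one passenger for $j$ at step 2, and one passenger for $j'$ at step 1. Their values of $\varphi$ are $1/2$, $(M-1)/2$ and $M/2$. By Theorem 2 and Lemma 3, the best Benders bound is $(3M-1)/2$.

Write $\bar x$ as the mean of any random point of $X_\gamma$. Before step $g+2$, only the three outgoing paths above can be operated, and the expected number operated is $3/2$. So, with probability at least $1/4$, at most one of them is operated. In that event, one of three cases occurs:

- The first two paths are absent. Then $M$ passengers each wait at least $M$ steps.
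- The last two paths are absent. Then the passenger at step 2 waits $g$ steps.
- The first and third paths are absent. Then the passenger for $j'$ has $W_1=g$.

Each case costs at least $M^2$, so the mean total is at least $M^2/4$. ∎

### Proof of Proposition 5

Consider the minimization of a linear function over $P_{\mathcal D}$. If some $\eta$ has a negative coefficient, the problem is unbounded. Otherwise, by (2), we must minimize over $X_\gamma$ a linear path cost plus a weighted count of the windows with no available journey. For a given pair, window $[t,s]$ has as its weight the coefficient of $\eta_t$ if $t\in T$ and $s<t+g$, and zero otherwise.

*States.* Number the stations beyond the root $1,\dots,k$, moving outwards. The *level* of a step is the number of these stations reached by its outgoing path, or zero if there is no such path.

The *state* at step $p$ is $(p,q)$, where $q\le p$ is the last step whose incoming path reaches $i$, or zero if there is none. The initial state is $(0,0)$. State $(p,q)$ is followed by $(p+1,q)$ or by $(p+1,p+1)$. Every state at step $H$ is followed by a terminal state at step $H+1$.

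*Costs.* For a pair in $D_b$ with origin $i$, window $[t,p]$ is unserved exactly when $t>q$. For a state $e=(p,q)$ with $p\ge1$, let $\kappa(e,\ell)$ be the total weight of these windows, plus the least path cost at step $p$ consistent with $e$ and with level $\ell$. Its value is infinite if no choice is consistent.

Now fix a destination $j\in\{1,\dots,k\}$ and a step $s$. Let $e=(p,q)$ be the state at the last step $p\le s$ of level at least $j$, or the initial state if there is none. Window $[t,s]$ is unserved for the pair with origin $i$ exactly when $t>q$. It is unserved for a pair in $D_f$ exactly when $t>p$.

The weight of these windows thus depends only on $j$, $e$ and $s$. For a state $e'$ at step $p'>p$, let $f_j(e,e')$ be the sum of this weight over $p\le s<p'$.

*Recursion.* Let $C_0(e,e')$ be the least sum of $\kappa(\cdot,0)$ over the interior states of a state sequence from $e$ to $e'$. It is infinite if there is no such sequence. For $j\ge1$, let

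$$C_j(e,e')=\min\Bigl\{\sum_{l=1}^{n}\bigl[C_{j-1}(e_{l-1},e_l)+f_j(e_{l-1},e_l)\bigr]+\sum_{l=1}^{n-1}\kappa(e_l,j)\Bigr\},$$

where the minimum is over chains $e=e_0,\dots,e_n=e'$ with increasing steps.

We claim that $C_j(e,e')$ is the optimal value of the following segment problem. The state $e$ is initial or has level at least $j$, and all steps strictly between $e$ and $e'$ have level at most $j$. The cost comprises $\kappa$ at these steps, and the unserved windows for destinations $1,\dots,j$ that end in $[p,p')$.

The claim holds for $j=0$ by definition. For $j\ge1$, split the segment at its interior steps of level exactly $j$. Once the states at these steps are fixed, the pieces are independent. On each piece, destination $j$ contributes $f_j$, and the rest is a segment problem for $j-1$. The claim follows by induction.

The optimal value is $C_k$ between the initial and terminal states. Each $C_j$ is an all-pairs shortest path computation in an acyclic graph with $O(H^2)$ nodes. The recursion therefore takes $O(|S|H^6)$ operations, and its coefficients can be tabulated in polynomial time.

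The vertices of $P_{\mathcal D}$ have integer entries in $[0,g]$, and its extreme rays are unit vectors. For polyhedra whose vertices and rays have polynomial encoding length, polynomial-time optimization implies polynomial-time separation (Grötschel et al., 1988). ∎

### Proof of Proposition 6

Minimum vertex cover is NP-hard on planar graphs of maximum degree three (Garey & Johnson, 1977). Every planar graph of maximum degree at most four has a two-page book embedding, computable in polynomial time (Bekos et al., 2016). That is, its vertices can be numbered $1,\dots,n$ and its edges split into classes $E_1$ and $E_2$ so that no class contains edges $\{p,q\}$ and $\{p',q'\}$ with $p<p'<q<q'$.

The *length* of an edge $\{p,q\}$, with $p<q$, is $q-p$. Let $\ell_k(p)$ be the largest length of an edge of $E_k$ at $p$, or 1 if there is none. For $\{p,q\}\in E_k$, both ends have $\ell_k\ge q-p$. Every vertex strictly between them has $\ell_k<q-p$, since its edges in $E_k$ stay within $[p,q]$.

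Take a line with $n$ turning stations on each side of the root, and let $g=h=n$. At each step $p\le n$, allow one incoming path that turns $\ell_1(p)$ stations from the root, and one outgoing path that turns $\ell_2(p)$ stations from it. All other paths receive a prohibitive cost, specified below. By (1), the two allowed paths are then operated together. Put $z_p=x(O_p)$.

For each edge $\{p,q\}$ with $p<q$, create one passenger who arrives at step $p$:

- If the edge is in $E_1$, the passenger travels to the root from the station $q-p$ places before it.
- If the edge is in $E_2$, the passenger travels from the root to the station $q-p$ places beyond it.

Among the allowed trains at steps $p,\dots,q$, exactly those at $p$ and $q$ serve this passenger. The truncated waiting time $W_{pq}$ is therefore $0$ if $z_p=1$. It is $q-p$ if $z_p=0$ and $z_q=1$. It is at least $q-p+1$ if $z_p=z_q=0$.

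Consider the objective

$$\sum_{p=1}^n z_p+\sum_{\{p,q\}}\bigl(\eta_{pq}-(q-p)(1-z_p)\bigr),$$

where $\eta_{pq}$ is the waiting time variable of the passenger created for the edge. This objective is always at least $-n|E_1\cup E_2|$. Operating all allowed paths gives the value $n$. A cost of $n+1+n|E_1\cup E_2|$ on each other path therefore excludes it from every optimum.

At $\eta_{pq}=W_{pq}$, the term of an edge is zero if $z$ covers the edge, and at least one otherwise. An uncovered edge can be covered by adding one vertex. Hence the minimum equals the size of a smallest vertex cover. All data are bounded by a polynomial in $n$, which completes the reduction. ∎
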